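# When Does Dirichlet Active Learning Stop Exploiting?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirichlet Active Learning (DiAL), due to Miller and Murray, queries points where a kernel-propagated Dirichlet distribution has large variance. We study how many labels it needs to bring this variance below a level $v$ everywhere, when each label is wrong with probability $\varepsilon$. The answer changes abruptly when $v$ is of order $\varepsilon^2$. Take a weak prior and a $d$-dimensional domain whose side is $M$ kernel bandwidths. Above the threshold, DiAL uses $\Theta(M^{d-1}/v)$ labels, concentrates them at the decision boundary, and misclassifies an $O(1/M)$ fraction of the domain. Below the threshold it uses $\Theta(\varepsilon M^d/v)$ labels and spreads them over the whole domain, and no other query policy improves on this order. Exploitation of a sharp boundary is therefore temporary: it ends when the Dirichlet standard deviation reaches the order of the noise rate. The results cover graph-based Poisson propagation.

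## 1. Introduction

Active learning pays off when queries gather near the decision boundary, because a boundary is much smaller than the regions it divides. Label noise works against this. A wrong label deep inside a class looks like a new piece of boundary. It attracts further queries, and some of those return wrong labels in turn.

Miller and Murray (2023) introduced *Dirichlet Active Learning* (DiAL) and gave guarantees for its early discovery of clusters. For the late stage they gave a formal computation with a Dirac kernel. There the limiting sampling density depends on $x$ only through $\sum_k\eta_k(x)(1-\eta_k(x))$, where the $\eta_k$ are the class probabilities.

For two classes with a sharp boundary and a constant flip rate, this quantity is constant, so the computation sees no boundary at all. A kernel of positive width does see the boundary, since it mixes labels from the two sides. This raises the question:

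> *Does DiAL concentrate its queries on a sharp decision boundary when the labels are noisy, and if so, for how long?*

### 1.1 Setup and main contributions

We recall the method. Let $\mathcal X$ be the set of inputs, $K\ge2$ the number of classes, $\mathcal K$ a propagation kernel and $\alpha_0>0$ a prior weight. After $n$ queries $X_1,\dots,X_n$ with labels $Y_1,\dots,Y_n$, the point $x$ carries a Dirichlet distribution with parameters
$$a_{k,n}(x)=\alpha_0+\sum_{i\le n:\,Y_i=k}\mathcal K(X_i,x),\qquad \beta_n(x)=\sum_{k=1}^Ka_{k,n}(x).$$
The prediction $\hat y_n(x)$ is a class maximizing $a_{k,n}(x)$. The acquisition function is the *Dirichlet Variance*
$$V_n(x)=\frac{\beta_n(x)^2-\sum_ka_{k,n}(x)^2}{\beta_n(x)^2(\beta_n(x)+1)}.$$
The *Maximum Value* policy queries a maximizer of $V_n$. As in the theory section of Miller and Murray, a point may be queried more than once. We start with no labels and study
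$$N_v=\min\{n:\ V_n(x)<v\text{ for all }x\in\mathcal X\}.$$
The inputs fill a cube whose side is $M$ bandwidths, and each label is wrong with probability $\varepsilon$. Our contributions are the following.

**1) Exploitation above the noise level.** If $v$ is at least a large multiple of $\varepsilon^2$, then $N_v$ is of order $M^{d-1}/v$, and most queries lie within a bounded number of bandwidths of the boundary (Theorem 7). For small $\varepsilon$ this gives the minimax error rate for Lipschitz boundaries.

**2) A matching threshold.** If $v$ is at most a small multiple of $\varepsilon^2$, then $\mathbb EN_v$ is of order $\varepsilon M^d/v$. The lower bound holds for every policy (Theorem 11).

**3) A variance plateau.** Between $M^{d-1}$ and $M^d$ queries, the best variance level reached stays of order $\varepsilon^2$, and only a vanishing fraction of the queries lie near the boundary (Corollary 12).

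### 1.2 Previous Work

#### 1.2.1 Dirichlet and graph-based methods

Sharing Beta or Dirichlet counts through a kernel goes back to Goetschalckx, Poupart and Hoey (2011). Rolland et al. (2019) proved estimation rates for this update with i.i.d. inputs. Miller and Murray combined it with variance-based querying and with a kernel derived from Poisson learning (Calder et al., 2020). Their rigorous results concern cluster discovery and consistency under i.i.d. labels. Miller and Calder (2023) analyze exploration and exploitation for a related graph method.

Without propagation, greedy variance reduction is close to the allocation problem of Antos, Grover and Szepesvári (2010), where each site should be sampled in proportion to its label variance. The order $\varepsilon M^d/v$ is what that rule suggests. We know of no earlier work that locates the level at which this behavior sets in for DiAL.

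#### 1.2.2 Label complexity under noise

For Lipschitz boundaries and bounded noise, the minimax error of active learning with $n$ labels is $n^{-1/(d-1)}$ up to logarithms (Castro and Nowak, 2008). Dasarathy, Nowak and Zhu (2015) reach this rate up to logarithms on graphs, and Dasgupta and Freund (2023) do so for boundaries of bounded curvature. Both methods suppress noise by pooling logarithmically many labels before acting on them. DiAL acts on every single label, so its analysis must follow the consequences of wrong ones.

Mussmann and Liang (2018) relate the efficiency of uncertainty sampling for logistic regression to its limiting error. Machnio, Nielsen and Mehdipour Ghazi (2026) study transitions of a different kind, in which the dominant term of a generalization bound changes.

#### 1.2.3 Techniques

We count queries by packing balls whose radii are proportional to their distance from a conflicting label. This Whitney-type idea appears, for noiseless labels, in the mutually-labeling sets of Dasgupta and So (2023). Here the conflicting set is random and grows in response to the queries, and we control it with a potential function. We also use Peierls' path-counting argument (see Grimmett, 1999) and the Hex theorem (Gale, 1979).

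### 1.3 Summary of Notation

We fix $d\ge2$, $K\ge2$ and a constant $A\ge2$. Positive constants $c,C$, with or without subscripts, depend only on $d,K,A$ unless stated otherwise. Those without subscripts may change between occurrences. We always take
$$0<v\le v_0:=\frac1{2K^2A^4}.$$
The integer $M$ is assumed large in terms of $d,K,A,v,\varepsilon$, and all limits are as $M\to\infty$.

The cube $\Omega=[0,M]^d$ is partitioned into $M^d$ unit cubes, called *cells*. Two cells are *neighbors* if their closures meet, so each cell is its own neighbor. A *chain* is a sequence of distinct cells in which consecutive cells are neighbors. We write $B(x,s)$ for an open Euclidean ball.

## 2. Classes, labels and propagation operators

Let $\mathcal X\subset\Omega$ be a compact set, possibly finite, that meets every cell. Fix a point $x_Q\in\mathcal X\cap Q$ for each cell $Q$. The following three assumptions are in force unless stated otherwise.

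**Assumption 1 (Classes and labels).** The true class $y^*:\Omega\to\{1,\dots,K\}$ is locally constant, but not constant, on $\Omega\setminus\Gamma$, where $\Gamma\subset\Omega$ is closed. Moreover:

- **(G1)** $\operatorname{vol}\{x\in\Omega:\operatorname{dist}(x,\Gamma)\le s\}\le AsM^{d-1}$ for all $s\ge1$.
- **(G2)** For each $x\in\Omega\setminus\Gamma$ there is a unit vector $\xi$ with $B(x+t\xi,t/A)\subset\Omega\setminus\Gamma$ for $0<t\le M/A$.

Given the past and $X_i$, the label $Y_i$ differs from $y^*(X_i)$ with probability $\varepsilon\in[0,1/2]$. Such a label is called *flipped*.

Conditions (G1) and (G2) hold for the dilations of any fixed partition of the unit cube into finitely many Lipschitz domains.

**Assumption 2 (Propagation).** The kernel is continuous and satisfies:

- **(P1)** $\mathcal K(z,z)=1$ and $0\le\mathcal K(z,x)\le Ae^{-|z-x|/A}$.
- **(P2)** $\mathcal K(z,x)\le A\,\mathcal K(z,x')+Ae^{-M/A}$ whenever $x,x'$ lie in neighboring cells.

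**Example 1 (Poisson propagation).** Let $\mathcal X$ have at most $A_0$ points per cell. Take a graph on $\mathcal X$ whose edges have length and weight $w_{xy}$ at most $A_0$. Suppose that points in neighboring cells are joined by paths of at most $A_0$ edges, each of weight at least $1/A_0$. The grid graph is one instance.

Let $L$ be the combinatorial Laplacian, fix $\tau>0$, and put $g=(L+\tau I)^{-1}e_z$. The kernel in Miller and Murray's experiments is
$$\mathcal K(z,x)=\frac{g(x)-\min g}{g(z)-\min g}.$$
It satisfies Assumption 2 with $A$ depending only on $d,A_0,\tau$. Indeed, the degrees are bounded by some $\Delta=\Delta(d,A_0)$, the maximum principle gives $g\ge0$, and
$$(\deg x+\tau)\,g(x)=\sum_yw_{xy}g(y)+\mathbf 1\{x=z\}.$$
For $x\ne z$ this gives $g(x)\le\theta\max_{y\sim x}g(y)$, where $\theta=\Delta/(\Delta+\tau)<1$. Hence $g(x)\le\theta^{|x-z|/A_0}g(z)$. In particular, $\mu=\min g/g(z)$ is exponentially small in $M$.

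The same equation gives $g(x)\ge w_{xy}g(y)/(\Delta+\tau)$, so $g$ changes by a bounded factor between neighboring cells. Both conditions now follow from $\mathcal K(z,x)\le g(x)/g(z)\le\mathcal K(z,x)+\mu$.

**Example 2 (A continuum kernel).** Assumption 2 also holds for $\mathcal X=\Omega$ and $\mathcal K(z,x)=e^{-|z-x|}$.

**Assumption 3 (Weak prior).** We have $\alpha_0=e^{-r}$ with $M^{4/5}\le r\le M/\log^2M$.

Miller and Murray take $\alpha_0$ to be roughly the $(1-1/\hat K)$-quantile of the propagation values, where $\hat K$ overestimates the number of clusters. In Example 2 this gives $r$ of order $M\hat K^{-1/d}$. Assumption 3 thus corresponds to their rule with $\hat K$ between $\log^{2d}M$ and $M^{d/5}$, up to constants. Proposition 6 shows that some assumption of this kind is necessary.

From (P1) and Assumption 3 we record
$$\sum_Q\mathcal K(z,x_Q)\le C_0,\qquad\text{and hence}\qquad\sum_Q\beta_n(x_Q)\le C_0n+1.\tag{1}$$

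## 3. Query point selection

A *policy* chooses each query from the past observations, possibly at random.

**Definition 3.** A policy is *$v$-greedy* if $V_{i-1}(X_i)\ge v/2$ for all $i\le N_v$.

**Remark 4.** The Maximum Value policy is $v$-greedy for every $v$. On a finite $\mathcal X$, Proportional Sampling picks $x$ with probability proportional to $e^{\lambda V_n(x)}$. It violates Definition 3 at a given step with probability at most $|\mathcal X|e^{-\lambda v/2}$. By Lemma 5(c), if $\lambda\ge(2/v)\log(5AM^{d+1}|\mathcal X|/v)$, then it agrees with a $v$-greedy policy with probability at least $1-1/M$.

Write $b_n(x)=\beta_n(x)-\max_ka_{k,n}(x)$ for the mass that disagrees with the prediction. Since $(\max_ka_k)^2\le\sum_ka_k^2\le\beta\max_ka_k$, we have
$$\frac{b}{\beta(\beta+1)}\le V\le\frac{2b}{\beta(\beta+1)},\qquad V\le\frac1{\beta+1}.\tag{2}$$

**Lemma 5.** *Let $m=5A/v$.*

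*(a) Under any policy, if $n\le mM^d$ and $x,x'$ lie in neighboring cells, then $a_{k,n}(x)\le Aa_{k,n}(x')$ for all $k$. Consequently $\beta_n(x)\ge A^{-1-|x-X_j|}$ for all $x\in\mathcal X$ and $j\le n$.*

*(b) Under any policy, if $N_v\le mM^d$ and points $x,x'$ in neighboring cells have different predictions at time $N_v$, then $b_{N_v}(x)\ge v_0/v$.*

*(c) A $v$-greedy policy places at most $m$ of its first $N_v$ queries in any cell. In particular, $N_v\le mM^d$.*

**Proof.** (a) Assumption 3 gives $nAe^{-M/A}\le\alpha_0$. Summing (P2),
$$a_{k,n}(x)\le2\alpha_0+A\big(a_{k,n}(x')-\alpha_0\big)\le Aa_{k,n}(x').$$
The second claim follows because $\beta_n(X_j)\ge1$, and one can pass from $X_j$ to $x$ in at most $1+|x-X_j|$ steps between neighboring cells.

(b) Let $k\ne k'$ be the predictions at $x,x'$. By (a),
$$b(x)\ge a_{k'}(x)\ge\frac{a_{k'}(x')}A\ge\frac{a_k(x')}A\ge\frac{a_k(x)}{A^2}\ge\frac{\beta(x)}{KA^2}.$$
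Since $V(x)<v$, (2) gives $\beta(x)+1\ge1/(KA^2v)\ge2$. So $\beta(x)\ge1/(2KA^2v)$, and the claim follows.

(c) Taking $x=z$ in (P2) shows that $\mathcal K\ge1/(2A)$ within a cell. If $X_i$ is the $t$-th query in its cell, then
$$\beta_{i-1}(X_i)\ge\frac{t-1}{2A}.\tag{3}$$
By (2) and greediness, the left side is at most $2/v$. Hence $t\le m$. ∎

**Proposition 6.** *Replace Assumption 3 by $\alpha_0=e^{-r}$ with arbitrary $r\ge0$. Then every policy has $N_v\ge cM^d/(r+\log M)^d$.*

**Proof.** We may assume $N_v\le M^d$. Suppose that some $x_Q$ is farther than $s=A(r+\log(AM^d))$ from all queries. By (P1) it receives total pseudo-label at most $\alpha_0$. Then $b\ge(K-1)\alpha_0$ and $\beta\le(K+1)\alpha_0$ at $x_Q$, so (2) gives $V\ge\frac{K-1}{(K+1)(K+2)}>v$. This contradicts the definition of $N_v$. So every $x_Q$ is within $s$ of a query, and each query is within $s$ of at most $Cs^d$ such points. ∎

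## 4. Theory

### 4.1 Summary of results and discussion

We establish the following picture for $v$-greedy policies.

| Target variance | Order of $\mathbb EN_v$ | Location of the queries |
|---|---|---|
| $C_*\varepsilon^2\le v\le v_0$ | $M^{d-1}/v$ | near $\Gamma$ |
| $v\le c_*\varepsilon^2$ | $\varepsilon M^d/v$ | throughout $\Omega$ |

The intuition comes from (2). An isolated flipped label creates $b\approx1$, so the variance near it is about $\beta^{-2}$. Bringing this below $v$ takes about $v^{-1/2}$ further queries, of which about $\varepsilon/\sqrt v$ are flipped. Thus $\varepsilon/\sqrt v$ acts as a reproduction number for flipped labels.

This is not yet a proof. With a weak prior, a flipped label also triggers queries at every distance up to order $r$, so a naive branching bound loses a factor $\log r$. Section 4.2 removes this loss. Section 4.3 shows that below the threshold no policy can contain the spread of queries.

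We locate the threshold up to constant factors, and do not show that there is a single critical constant. Gaussian kernels violate (P2) and are not covered.

### 4.2 Exploitation above the noise level

Call a cell *erroneous* if it contains a point $x\in\mathcal X$ with $\hat y_{N_v}(x)\ne y^*(x)$.

**Theorem 7.** *There is a constant $C_*$ such that the following hold for every $v$-greedy policy when $v\ge C_*\varepsilon^2$.*

*(a) With probability tending to one, $cM^{d-1}/v\le N_v\le CM^{d-1}/v$. The same bounds hold for $\mathbb EN_v$.*

*(b) With probability tending to one, for all $1\le s\le r$, at most a fraction $Cs^{-1/4}$ of the first $N_v$ queries lie at distance $s$ or more from $\Gamma$.*

*(c) The expected fraction of erroneous cells is at most $C/M$.*

**Remark 8.** The proof uses only that the flip probability is *at most* $\varepsilon$. If $\varepsilon^2\le v_0/C_*$ and the budget is $n$, take $v=v_0$ and $M=\lfloor cn^{1/(d-1)}\rfloor$. DiAL then has error $O(n^{-1/(d-1)})$, the minimax order for Lipschitz boundaries. By Proposition 6, a prior that is only polynomially small would instead need $M^d$ labels, up to logarithms, to reach the same variance.

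Throughout Section 4.2 the policy is $v$-greedy and $N=N_v$.

#### 4.2.1 Charging queries to flipped labels

By (P1) and Lemma 5(c), for all $x\in\mathcal X$ and $s\ge0$,
$$\sum_{i\le N:\ |X_i-x|\ge s}\mathcal K(X_i,x)\le Cv^{-1}e^{-s/(2A)}.\tag{4}$$
Put $\kappa=1/(16A)$ and $R=r/\kappa$, so that $\alpha_0=e^{-\kappa R}$. Let $F_n$ be the set of indices $j\le n$ of flipped labels, and define
$$S_n=\Gamma\cup\{X_j:j\in F_n\},\qquad D(x,S)=\min\{R,\max\{1,\operatorname{dist}(x,S)\}\},\qquad D_i=D(X_i,S_{i-1}).$$
The function $D(\cdot,S)$ is 1-Lipschitz, and it decreases as $S$ grows. Also let
$$W(x)=v^{-1}e^{-\kappa D(x,\Gamma)/2}+\sum_{j\in F_N}e^{-\kappa|x-X_j|/2}.$$
This function varies by a bounded factor on each cell, and $W\le C/v$ by Lemma 5(c).

A label different from $y^*(x)$ is either flipped or lies at distance at least $\operatorname{dist}(x,\Gamma)$ from $x$. Therefore, for $n\le N$,
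$$b_n(x)\le K\alpha_0+Cv^{-1}e^{-\operatorname{dist}(x,\Gamma)/(2A)}+A\sum_{j\in F_n}e^{-|x-X_j|/A}\le CW(x)\,e^{-\kappa D(x,S_n)/2}.$$
Combining this with (2) and greediness, for $i\le N$ the value $\beta=\beta_{i-1}(X_i)$ satisfies
$$\beta(\beta+1)\le Cv^{-1}W(X_i)\,e^{-\kappa D_i/2}.\tag{5}$$

We draw two consequences. First, Lemma 5(a) turns (5) into $A^{-1-|X_i-X_j|}\le Cv^{-2}e^{-\kappa D_i/2}$ for $j<i$. So there are $c_1\le1$ and $D_0=C\log(1/v)\ge1$ such that
$$D_i\ge D_0\quad\Longrightarrow\quad|X_i-X_j|\ge c_1D_i\ \text{ for all }j<i.\tag{6}$$

Second, call a query a *repeat* if it is not the first in its cell. By (3) and (5), at most $C\sqrt{W(x_Q)/v}\,e^{-\kappa s/4}$ repeats in $Q$ have $D_i\ge s$. Summing over integers $s\ge1$ gives
$$\sum_{\text{repeats }X_i\in Q}\sqrt{D_i}\le C\sqrt{W(x_Q)/v}.\tag{7}$$
Neither (6) nor (7) requires any relation between $v$ and $\varepsilon$.

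Call a weight $\omega:\Omega\to(0,\infty)$ *admissible* if
$$\omega(x)\le\omega(z)\Big(1+\frac{|x-z|}{D(z,\Gamma)}\Big)^{1/4}e^{|x-z|/R}\qquad\text{for all }x,z\in\Omega.$$
For a deterministic admissible weight, define
$$Z=\sum_{i\le N}\omega(X_i)\sqrt{D_i},\qquad Z_F=\sum_{i\in F_N}\omega(X_i)\sqrt{D_i},$$
$$\Phi(S)=\int_\Omega\omega(x)D(x,S)^{1/2-d}\,dx,\qquad H=\Phi(\Gamma)+v^{-1/2}\int_\Omega\omega(x)e^{-\kappa D(x,\Gamma)/4}\,dx.$$
The next lemma says that the potential $\Phi$ pays for queries at all scales at once, while a flipped label raises $\Phi$ only in proportion to its own term in $Z$.

**Lemma 9.** *For every admissible weight:*

*(a) $\Phi(S_N)-\Phi(\Gamma)\le CZ_F$.*

*(b) $Z\le C_1v^{-1/2}(H+Z_F)$.*

*(c) Suppose $\delta:=2C_1\varepsilon/\sqrt v\le1/2$, and put $\zeta=\sqrt R\,\sup\omega$. For each $t>0$, with probability at least $1-e^{-t}$ we have $Z_F\le2\delta H+2t\zeta$.*

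**Proof.** (a) Add a point $z$ to a set $S\supset\Gamma$, and write $D=D(z,S)$. The integrand changes only at points $x$ with $|x-z|<R$. Where it changes, the new truncated distance is $\max\{1,|x-z|\}$.

At such points with $|x-z|\le2D$ we have $\omega(x)\le C\omega(z)$. They add at most
$$C\omega(z)\int_{|u|\le2D}|u|^{1/2-d}\,du\le C\omega(z)\sqrt D.$$
At such points with $|x-z|>2D$, the old truncated distance was at most $|x-z|+D$. By the mean value theorem and admissibility, they add at most
$$C\omega(z)\int_{|u|>2D}(|u|/D)^{1/4}\,D\,|u|^{-1/2-d}\,du\le C\omega(z)\sqrt D.$$
Now add the flipped points in the order in which they were queried.

(b) Every query belongs to at least one of three groups.

*Repeats.* Use (7) and subadditivity of the square root. Admissibility gives $\sum_Q\omega(x_Q)e^{-\kappa|x_Q-z|/4}\le C\omega(z)$, since $1/R\le\kappa/8$. So the repeats contribute to $Z$ at most
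$$Cv^{-1/2}\sum_Q\omega(x_Q)\sqrt{W(x_Q)}\le Cv^{-1/2}(H+Z_F).$$

*First queries in a cell, with $D_i<D_0$.* These lie in distinct cells, and $D(\cdot,S_N)\le CD_0$ on those cells. They contribute at most $CD_0^d\,\Phi(S_N)\le Cv^{-1/2}\Phi(S_N)$.

*Queries with $D_i\ge D_0$.* Consider those with $2^j\le D_i<2^{j+1}$. By (6), the sets $B(X_i,c_12^{j-1})\cap\Omega$ are disjoint. Each has volume at least $c2^{jd}$.

For $x$ in such a set, $|x-X_i|\le D_i/2\le D(x,\Gamma)$. Hence $\omega(X_i)\le C\omega(x)$ and $D(x,S_N)\le2^{j+2}$. Summing over $j$, this group contributes at most
$$C\int_\Omega\omega(x)\sum_{j:\ 2^{j+2}\ge D(x,S_N)}2^{j(1/2-d)}\,dx\le C\Phi(S_N).$$

Adding the three bounds and applying (a) proves (b).

(c) The number $u_i=\omega(X_i)\sqrt{D_i}\,\mathbf 1\{i\le N\}/\zeta$ lies in $[0,1]$ and is known before $Y_i$ is drawn. The conditional mean of $\exp(u_i\mathbf 1\{Y_i\text{ flipped}\})$ is at most $1+2\varepsilon u_i\le e^{2\varepsilon u_i}$. Thus $\mathbb E\exp\big((Z_F-2\varepsilon Z)/\zeta\big)\le1$. By Markov's inequality and (b), with probability at least $1-e^{-t}$,
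$$Z_F\le2\varepsilon Z+t\zeta\le\delta(H+Z_F)+t\zeta.$$
Rearranging gives the claim. ∎

#### 4.2.2 Connecting cells

Suppose that some cells are *marked*. Call a point *trapped* if, for some $\ell\ge1$, a chain of $\ell$ marked cells starts within distance $4Ad^{3/2}\ell$ of it.

We use the Hex theorem in the following form (Gale, 1979). However the points of a square grid are marked, either an unmarked path joins the left side to the right side, or a marked path joins the top to the bottom. Diagonal steps are allowed.

**Lemma 10.** *Let $x\ne y$ be points that are not trapped. Let $u$ be a vector with $|u|\le|x-y|$ whose distance from the line $\mathbb R(y-x)$ is at least $|x-y|/(2Ad)$. Suppose that the triangle $T$ with vertices $x$, $y$, $(x+y+u)/2$ lies in $\Omega$. Then the cells of $x$ and $y$ are the ends of a chain of unmarked cells, all of which meet $T$.*

*In particular, the cells of any two untrapped points of $\Omega$ are the ends of a chain of unmarked cells.*

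**Proof.** The map $\phi(s,t)=x+s(y-x)+t\min\{s,1-s\}u$ sends $[0,1]^2$ onto $T$, the left side to $x$, and the right side to $y$. Take a grid so fine that adjacent grid points have images in neighboring cells. Mark a grid point when its image lies in a marked cell. An unmarked left-right path gives the required chain after erasing loops.

Otherwise a chain of $\ell$ marked cells runs from some point $\phi(s,1)$ to the segment $[x,y]$. Then
$$\min\{s,1-s\}\,\frac{|x-y|}{2Ad}\le\ell\sqrt d.$$
But $\phi(s,1)$ is within $2\min\{s,1-s\}|x-y|$ of $x$ or of $y$. So one of them is trapped, a contradiction.

For the last claim, the case $x=y$ is immediate. Otherwise take $u$ of length $|x-y|/\sqrt d\le M$ along a coordinate axis in which $y-x$ has smallest absolute value. Its distance from the line is at least $|x-y|/\sqrt{2d}$. One of the two signs of $u$ keeps $T$ inside $\Omega$. ∎

#### 4.2.3 Proof of Theorem 7

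Taking $C_*$ large makes both $\delta$ and $\varepsilon$ smaller than any prescribed constant.

**Part 1: the number of queries.** The weight $\omega=D(\cdot,\Gamma)^{1/4}$ is admissible. By (G1) and a dyadic decomposition,
$$\Phi(\Gamma)\le M^dR^{3/4-d}+CM^{d-1}\sum_{j\ge0}2^{j(7/4-d)}\le CM^{d-1},$$
where we used $d\ge2$ and $R\ge M^{4/5}$. Hence $H\le Cv^{-1/2}M^{d-1}$. Also $\zeta\le R^{3/4}\le M^{3/4}$.

Apply Lemma 9(c) with $t=M^{1/4}$, and then Lemma 9(b). With probability at least $1-e^{-M^{1/4}}$,
$$N\le\sum_{i\le N}D(X_i,\Gamma)^{1/4}\le Z\le CM^{d-1}/v.\tag{8}$$
Since $N\le mM^d$ always, we also get $\mathbb EN\le CM^{d-1}/v$.

**Part 2: correctly classified reference points.** Call $y\in\Omega$ *clean* if $\operatorname{dist}(y,S_N)\ge R/4$. We claim that every input in the cell of a clean point $y$ has prediction $y^*(y)$.

By (4), labels other than $y^*(y)$ contribute at most $Cv^{-1}e^{-2r}\le\alpha_0$ at such an input. A different prediction would force every $a_k$ to be at most $2\alpha_0$. Then $\beta\le2K\alpha_0\le1$ and $b\ge\alpha_0$, so $V\ge1/(4K)>v$. This is impossible at time $N$, which proves the claim.

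Now fix $x=x_Q\notin\Gamma$, take $\xi$ from (G2), and let
$$I_Q=\{x+t\xi:\ M/(2A)\le t\le M/A\}.$$
This segment is at distance at least $M/(2A^2)$ from $\Gamma$ and from the complement of $\Omega$. Place $J=\lfloor M/(2AR)\rfloor\ge c\log^2M$ points $y_1,\dots,y_J$ on it, with spacing $R$.

We use the admissible weight $\omega=e^{-\operatorname{dist}(\cdot,I_Q)/R}$, for which $\zeta=\sqrt R$ and $\int\omega\le CJR^d$. Within distance $M/(4A^2)$ of $I_Q$ we have $D(\cdot,\Gamma)=R$. Farther away, $\omega\le e^{-c\log^2M}$. Therefore
$$H\le CJR^d\big(R^{1/2-d}+v^{-1/2}e^{-r/4}\big)+2v^{-1/2}M^de^{-c\log^2M}\le CJ\sqrt R.$$

Suppose that no $y_j$ is clean. On each of the disjoint balls $B(y_j,R/4)$ we then have $D(\cdot,S_N)\le R/2$, whereas $D(\cdot,\Gamma)=R$. So $\Phi(S_N)-\Phi(\Gamma)\ge cJ\sqrt R$, and Lemma 9(a) gives $Z_F\ge c_2J\sqrt R$.

Choose $C_*$ so large that $2\delta H<c_2J\sqrt R/2$. By Lemma 9(c) with $t=c_2J/4$, this event has probability at most $e^{-c\log^2M}$. A union bound over $Q$ shows that, with probability $1-o(1/M)$, every segment $I_Q$ contains a clean point.

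**Part 3: the classification error.** Choose a constant $s_0$ for which the right side of (4) is at most $v_0/(3v)$. Mark a cell if at least $v_0/(3Av)$ of the first $N$ labels are flipped and lie within distance $s_0$ of it.

On an unmarked cell farther than $s_0$ from $\Gamma$, we have $b_N<v_0/v$. By Lemma 5(b), the prediction is therefore constant along any chain of such cells.

We next count marked chains. Fix a chain of $\ell$ cells, and let $U$ be its $s_0$-neighborhood. By Lemma 5(c), $U$ receives at most $C\ell/v$ queries. If all $\ell$ cells are marked, at least $c\ell/v$ of these are flipped.

Condition on the history up to the first query in $U$, before its label is drawn. Any prescribed $j$ of the visits to $U$ are all flipped with probability at most $\varepsilon^j$. For small $\varepsilon$, the conditional probability that the chain is marked is thus at most
$$2^{C\ell/v}\varepsilon^{c\ell/v}\le(2\cdot3^d)^{-\ell/v}\le2v\,(2\cdot3^d)^{-\ell}.$$
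The last step uses $\ell/v\ge\ell+1/v-1$.

A given query lies in $U$ for at most $C\ell3^{d\ell}$ chains of length $\ell$. By Part 1, the expected number of marked chains of length $\ell$ is at most
$$C\ell2^{-\ell}\,v\,\mathbb EN\le C\ell2^{-\ell}M^{d-1}.\tag{9}$$

Each such chain traps at most $C\ell^d$ of the points $x_Q$. So the expected number of trapped $x_Q$ is at most $CM^{d-1}$. A marked cell lies within $s_0$ of a flipped label, so a clean point can be trapped only by a chain with $\ell\ge cR$. By (9), such a chain exists with probability $o(1/M)$.

Work outside this event and the exceptional event of Part 2. Let $x=x_Q$ be untrapped, with $\operatorname{dist}(x,\Gamma)>(4A+1)(s_0+\sqrt d)$. Let $y\in I_Q$ be clean. Form the triangle $T$ of Lemma 10 with $u\perp\xi$ and $|u|=|x-y|/(2A)$.

Each $z\in T$ lies within $h/(2A)$ of $x+h\xi$ for some $0\le h\le M/A$. By (G2), $z\in\Omega$ and
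$$\operatorname{dist}(z,\Gamma)\ge\max\Big\{\frac h{2A},\ \operatorname{dist}(x,\Gamma)-2h\Big\}\ge\frac{\operatorname{dist}(x,\Gamma)}{4A+1}>s_0+\sqrt d.$$
Lemma 10 therefore joins $Q$ to the cell of $y$ through unmarked cells farther than $s_0$ from $\Gamma$. The prediction on $Q$ equals $y^*(y)=y^*(x)$, so $Q$ is not erroneous.

By (G1), at most $CM^{d-1}$ cells fail the distance condition. This proves (c).

**Part 4: the lower bound.** By (G2), there are two balls of radius $M/A^2$ in $\Omega\setminus\Gamma$ that belong to different classes. Let $B$ and $B+w$ be the concentric balls of half that radius.

By (c) and Markov's inequality, with probability at least $1-C/M$ the erroneous cells have total volume at most $\operatorname{vol}(B)/4$. Then for at least half of the points $z\in B$, neither $z$ nor $z+w$ lies in an erroneous cell.

For such a $z$, the prediction changes along the cells that meet the segment $[z,z+w]$. By Lemma 5(b), one of these cells has $\beta_N(x_Q)\ge v_0/v$. A given cell meets the segment only for $z$ in a set of volume at most $CM$. Hence there are at least $cM^{d-1}$ such cells, and (1) gives $N\ge cM^{d-1}/v$.

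Together with Part 1, this proves (a). By (8), at most $Cs^{-1/4}M^{d-1}/v$ queries are at distance $s$ or more from $\Gamma$, which proves (b). ∎

### 4.3 Loss of exploitation below the noise level

We now show that the condition on $v$ in Theorem 7 is sharp up to a constant.

**Theorem 11.** *There is a constant $c_*$ such that the following hold when $v\le c_*\varepsilon^2$, with $p=Ce^{-c\varepsilon/\sqrt v}\le1/4$.*

*(a) Under every policy, $N_v\ge c\varepsilon M^d/v$ with probability at least $1-2p$.*

*(b) Under a $v$-greedy policy, each fixed $x\in\mathcal X$ has $\beta_{N_v}(x)\ge c\varepsilon/v$ with probability at least $1-p$.*

*(c) Under a $v$-greedy policy, $\mathbb EN_v\le C\varepsilon M^d/v$.*

**Corollary 12.** *Fix $\varepsilon>0$ with $C_*\varepsilon^2\le v_0$. Run the Maximum Value policy for $n$ steps, where $n/M^{d-1}\to\infty$ and $n/M^d\to0$. For every $\gamma>0$ there is $c_\gamma>0$, depending only on $\gamma,d,K,A$, such that with probability at least $1-\gamma-o(1)$,*
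$$c_\gamma\varepsilon^2\le\min_{i\le n}\ \max_{x\in\mathcal X}V_i(x)\le C_*\varepsilon^2.$$
*Moreover, if $s=o(n/M^{d-1})$, the fraction of these $n$ queries within distance $s$ of $\Gamma$ tends to zero in probability.*

The proof rests on a gap in the possible values of $\beta$. Where $\beta\gg1/\varepsilon$, noise typically makes $b$ at least of order $\varepsilon\beta$. Then $V<v$ forces $\beta$ to be at least of order $\varepsilon/v$. Intermediate values are therefore rare, yet a heavily sampled region can end only by passing through them.

#### 4.3.1 Proof of Theorem 11

Write $N=N_v$, and let $\mathcal E$ be the event $N\le mM^d$. Off $\mathcal E$ the inequality in (a) holds trivially, and for $v$-greedy policies $\mathcal E$ always occurs. Put
$$\beta_-=\frac1{2A\sqrt v},\qquad\beta_+=\frac{\varepsilon}{16v},\qquad n_0=\Big\lfloor\frac{\beta_-}{4A}\Big\rfloor.$$
For small $c_*$ we have $n_0\ge2$ and $\beta_+\ge A\beta_-$.

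On $\mathcal E$, call a cell *light* if $\beta_N(x_Q)<\beta_-$, *heavy* if $\beta_N(x_Q)>\beta_+$, and *marked* otherwise. Off $\mathcal E$, no cell is marked. By Lemma 5(a), a light cell never neighbors a heavy one.

**Part 1: marked chains are unlikely.** Since $V_N<v$, (2) shows that every marked cell satisfies
$$b_N(x_Q)\le2v\,\beta_N(x_Q)^2\le\frac\varepsilon8\,\beta_N(x_Q).\tag{10}$$
Proposition 6 and Assumption 3 give $N\ge n_0$ for large $M$. Condition on the first $n_0$ rounds. Together with the prior, they contribute at most $An_0+K\alpha_0\le\beta_-/2$ to $\beta_N$ at any point.

Fix a chain $\pi$ of $\ell$ cells, and a class $k_Q$ for each $Q\in\pi$. Define
$$f_i=\sum_{Q\in\pi}\mathcal K(X_i,x_Q),\qquad g_i=\sum_{Q\in\pi}\mathcal K(X_i,x_Q)\,\mathbf 1\{Y_i\ne k_Q\}.$$
By (1), $0\le g_i\le C_0$. Because $\varepsilon\le1/2$, the label $Y_i$ differs from any prescribed class with conditional probability at least $\varepsilon$. So the mean of $g_i$, given the past and $X_i$, is at least $\varepsilon f_i$. Since $e^{-u}\le1-u/2$ on $[0,1]$, the process
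$$\exp\Big(\frac1{C_0}\sum_{n_0<i\le n}\big(\tfrac\varepsilon2f_i-g_i\big)\Big),\qquad n\ge n_0,$$
is a nonnegative supermartingale starting at 1.

Suppose that every $Q\in\pi$ is marked and has $\hat y_N(x_Q)=k_Q$. Then (10) gives
$$\sum_{n_0<i\le N}\big(\tfrac\varepsilon2f_i-g_i\big)\ge\Big(\frac\varepsilon4-\frac\varepsilon8\Big)\sum_{Q\in\pi}\beta_N(x_Q)\ge\frac{\varepsilon\ell\beta_-}8.$$
Apply the maximal inequality for nonnegative supermartingales, and sum over the $K^\ell$ choices of classes. The conditional probability that $\pi$ is marked is at most $q^\ell$, where
$$q=Ke^{-\varepsilon\beta_-/(8C_0)}=Ke^{-c\varepsilon/\sqrt v}.$$
For small $c_*$ we have $3^dq\le1/2$. So any point determined by the first $n_0$ rounds is trapped with probability at most
$$\sum_{\ell\ge1}C\ell^d(3^dq)^\ell\le Cq.$$

**Part 2: each cell is likely to be heavy.** The first $n_0$ labels are all equal with probability at most $(1-\varepsilon)^{n_0-1}\le Ce^{-c\varepsilon/\sqrt v}$. Otherwise, let $z_1=X_1$, and let $z_2$ be the first query whose label differs from $Y_1$.

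Fix a cell $Q$. By Part 1, outside an event of probability $p=Ce^{-c\varepsilon/\sqrt v}$, the points $z_1,z_2$ are defined and none of $z_1,z_2,x_Q$ is trapped. We decrease $c_*$ so that $p\le1/4$.

Work outside that event, and suppose that $\mathcal E$ occurs and $Q$ is not heavy. Lemma 10 joins $Q$ to the cells of $z_1$ and $z_2$ by chains of unmarked cells. Light and heavy cells are never neighbors, so all cells on these chains are light.

At any input in a light cell, Lemma 5(a) gives $\beta_N\le1/(2\sqrt v)$. Hence
$$b_N\le v\beta_N(\beta_N+1)<1\le v_0/v.$$
By Lemma 5(b), the prediction is constant along the chains, so $\hat y_N(z_1)=\hat y_N(z_2)$.

On the other hand, the label observed at $z_j$ contributes mass $1>b_N(z_j)$ there, so it must be the prediction at $z_j$. The two labels differ, which is a contradiction. We conclude that
$$\mathbb P(\mathcal E\text{ occurs and }Q\text{ is not heavy})\le p.$$

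With Lemma 5(a), this proves (b). By Markov's inequality, the probability that $\mathcal E$ occurs and fewer than half of the cells are heavy is at most $2p$. When at least half are heavy, (1) gives $C_0N+1\ge\beta_+M^d/2$. This proves (a).

**Part 3: the matching upper bound.** Let the policy be $v$-greedy. By (G1) and Assumption 3,
$$\sum_QW(x_Q)\le CM^{d-1}/v+C|F_N|.$$
At most $M^d$ queries are not repeats. So (7) and the Cauchy–Schwarz inequality give
$$N\le M^d+C\sqrt{\frac{M^d}v\Big(\frac{M^{d-1}}v+|F_N|\Big)}.$$
Since $N$ is a bounded stopping time, $\mathbb E|F_N|=\varepsilon\,\mathbb EN$. By Jensen's inequality,
$$\mathbb EN\le M^d+\frac{CM^{d-1/2}}v+C\sqrt{\frac{\varepsilon M^d}v\,\mathbb EN}.$$
The first two terms are at most $C\varepsilon M^d/v$ for large $M$. Solving for $\mathbb EN$ proves (c). ∎

#### 4.3.2 Proof of Corollary 12

We have $\min_{i\le n}\max_xV_i(x)<v$ exactly when $N_v\le n$. The upper bound follows from Theorem 7(a) with $v=C_*\varepsilon^2$.

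For the lower bound, take $v=c_\gamma\varepsilon^2$, with $c_\gamma$ so small that Theorem 11 applies and $2p\le\gamma$. Then $N_v>n$ with probability at least $1-\gamma$.

On that event, Lemma 5(c) and (G1) show that at most $C(s+1)M^{d-1}/v=o(n)$ of the first $n$ queries lie within distance $s$ of $\Gamma$. Since $\gamma$ is arbitrary, the last claim follows. ∎
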